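\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,xspace,booktabs,enumitem}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\algo}{\textsc{Fgd}\xspace}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{Dist}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\Xo}{X^{\star}}
\newcommand{\Xor}{X^{\star}_r}
\newcommand{\Uor}{U^{\star}_r}
\newcommand{\Lo}{L^{\star}}
\newcommand{\ball}{\mathcal{B}}

\title{One Feasible Point Suffices:\\ A Short Convergence Proof for Factored Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

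\begin{abstract}
Factored Gradient Descent (\algo) minimizes a convex function $f$ over positive semi-definite matrices by taking gradient steps on $U \mapsto f(UU^\top)$. Bhojanapalli, Kyrillidis and Sanghavi showed that it converges locally at a linear rate when $f$ is smooth and restricted strongly convex, even if the optimum is only approximately of low rank. We give a short, self-contained proof of this theorem, with the same step size and constants. The proof compares the optimal value with the value of $f$ at a single feasible point: the next iterate plus the outer product of the current error in the factor. This cancels the term caused by non-convexity, so that term never has to be estimated. The argument works in a larger neighborhood of the optimum, whose radius is optimal up to a constant factor.

We also show that the accompanying $O(1/k)$ guarantee for merely smooth $f$ is false as stated, and we derive a corrected version from the same lemma.
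\end{abstract}

\section{Introduction}

Let $f:\R^{n\times n}\to\R$ be convex and differentiable, and let $\Xo$ be a solution of the semi-definite problem
\begin{equation}\label{eq:problem}
\underset{X \in \R^{n \times n}}{\text{minimize}} \quad f(X) \quad \text{subject to} \quad X \succeq 0 .
\end{equation}
Substituting $X=UU^\top$ with $U\in\R^{n\times r}$ removes the constraint, at the price of convexity. Gradient descent in the new variable is known as \emph{Factored Gradient Descent} (\algo):
\begin{equation}\label{eq:fgd}
U^+ = U-\eta\,\nabla f(UU^\top)\,U .
\end{equation}

The main theorem of Bhojanapalli, Kyrillidis and Sanghavi \cite[Theorem 4.2]{BKS} concerns smooth, restricted strongly convex $f$. It says that \eqref{eq:fgd} locally contracts the distance to a factor of the best rank-$r$ approximation $\Xor$ of $\Xo$, up to an error governed by $\|\Xo-\Xor\|_F$. Neither $\nabla f(\Xo)=0$ nor $\rank(\Xo)=r$ is assumed.

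The obstacle to a textbook proof is one term. If $\Delta$ is the error in the factor, the progress of a step involves $\ip{\nabla f(X)}{\Delta\Delta^\top}$, which may be negative. In \cite{BKS} this term is estimated through projections of the gradient onto three subspaces, a case distinction on the size of the gradient, and an auxiliary iterate with its own step size.

\medskip
\noindent\textbf{Overview of our results.}
Write $X^+=U^+(U^+)^\top$. Our observation is that the matrix
\[
X^+ + \Delta\Delta^\top
\]
is feasible for \eqref{eq:problem}, so its value is at least $f(\Xo)$. The smoothness inequality at this point contains $\ip{\nabla f(X)}{\Delta\Delta^\top}$ with exactly the sign and coefficient that are needed. This has the following consequences.
\begin{itemize}[leftmargin=0.8cm]
\item[$(i)$] \emph{A short proof of linear convergence.} Theorem~\ref{thm:linear} contains \cite[Theorem 4.2]{BKS} with all its constants. Its proof adds one smoothness inequality to one strong convexity inequality, and otherwise uses only routine estimates, all proved here.
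\item[$(ii)$] \emph{A sharp radius.} Let $\kappa$ be the condition number of $f$. The admissible relative error of the starting point grows from $\frac{1}{100\kappa}\frac{\sigma_r(\Xo)}{\sigma_1(\Xo)}$ to $\frac{1}{50\sqrt\kappa}$. It cannot be raised to $\frac{5}{\sqrt\kappa}$.
\item[$(iii)$] \emph{A correction in the smooth case.} A $2\times2$ example refutes the sublinear guarantee \cite[Theorem 4.1]{BKS}. We prove that the bound claimed there does hold until the error reaches the order of the fourth power of the initial distance.
\end{itemize}

\paragraph{Roadmap.}
Sections~\ref{sec:prelim} and~\ref{sec:algo} fix the notation and the step size. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}, and Section~\ref{sec:related} compares them with earlier work. The entire proof of the main theorem consists of Sections~\ref{sec:rudiments} and~\ref{sec:prooflinear} and Appendix~\ref{app:support}. The counterexample is in Appendix~\ref{app:example}.

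\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.}
We write $\ip{A}{B}=\trace(A^\top B)$. The Frobenius norm, spectral norm and $i$-th largest singular value of $A$ are $\|A\|_F$, $\|A\|_2$ and $\sigma_i(A)$. As in \cite{BKS}, $f(X)=f(X^\top)$, so the gradient at a symmetric matrix is symmetric, and $1\le r\le\rank(\Xo)$. Let $\Xor=\Uor(\Uor)^\top$, with $\Uor\in\R^{n\times r}$, be obtained by keeping the $r$ largest eigenvalues of $\Xo$. We abbreviate
\[
\sigma_i:=\sigma_i(\Xo),\qquad E:=\Xo-\Xor\succeq0 .
\]
Thus $\sigma_i(\Uor)=\sqrt{\sigma_i}$ for $i\le r$. Factors are compared up to orthogonal transformations.

\begin{definition}
For $U\in\R^{n\times r}$, let $\dist(U,\Uor):=\min_R\|U-\Uor R\|_F$, where $R$ ranges over the orthogonal $r\times r$ matrices. For $\rho>0$, let
\[
\ball(\rho):=\{U\in\R^{n\times r} : \dist(U,\Uor)\le\rho\sqrt{\sigma_r}\}.
\]
\end{definition}

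\noindent\textbf{Assumptions.}
The two conditions on $f$ are those of \cite{BKS}.

\begin{definition}
The function $f$ is $M$-smooth if $\|\nabla f(X)-\nabla f(Y)\|_F\le M\|X-Y\|_F$ for all $X,Y\succeq0$. Integrating along a segment then gives
\begin{equation}\label{eq:smooth}
f(Y)\le f(X)+\ip{\nabla f(X)}{Y-X}+\tfrac M2\|Y-X\|_F^2\qquad\text{for all } X,Y\succeq0 .
\end{equation}
\end{definition}

\begin{definition}
For $m>0$, the function $f$ is $(m,r)$-restricted strongly convex if
\begin{equation}\label{eq:rsc}
f(Y)\ge f(X)+\ip{\nabla f(X)}{Y-X}+\tfrac m2\|Y-X\|_F^2\qquad\text{for all } X,Y\succeq0\text{ of rank }r .
\end{equation}
\end{definition}

When both hold we set $\kappa:=M/m$. Comparing \eqref{eq:smooth} with \eqref{eq:rsc} shows that $\kappa\ge1$.

\section{Factored gradient descent}\label{sec:algo}

\algo starts from some $U^0\in\R^{n\times r}$ and repeats \eqref{eq:fgd}. We denote the iterates by $U^k$ and put $X^k=U^k(U^k)^\top$.

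\paragraph{Step size $\eta$.}
In the factored problem, the role of the smoothness constant is played by
\[
L(X):=M\|X\|_2+\|\nabla f(X)\|_2 .
\]
We write $\Lo:=L(\Xo)$ and note that $\Lo\ge M\sigma_1$. Throughout, we use the constant step size of \cite{BKS},
\begin{equation}\label{eq:step}
\eta=\frac1{16\,L(X^0)} .
\end{equation}

\section{Local convergence of \algo}\label{sec:main}

The guarantees of \cite{BKS} are stated under the following conditions. The first is for smooth $f$, and the other two are for restricted strongly convex $f$.
\[
(A1)\ \ U^0\in\ball\Big(\frac{\sigma_r}{100\,\sigma_1}\Big),\qquad
(A2)\ \ U^0\in\ball\Big(\frac{\sigma_r}{100\,\kappa\,\sigma_1}\Big),\qquad
(A3)\ \ \|E\|_F\le\frac{\sigma_r^2}{200\,\kappa^{1.5}\,\sigma_1}.
\]

\subsection{Linear rate under restricted strong convexity}

\begin{theorem}[Main theorem]\label{thm:linear}
Let $f$ be $M$-smooth and $(m,r)$-restricted strongly convex. Suppose that
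\begin{equation}\label{eq:hyp}
0<\rho\le\frac1{50\sqrt\kappa},\qquad U^0\in\ball(\rho),\qquad \|\Xo-\Xor\|_F\le\frac{\rho\,\sigma_r}{2\sqrt\kappa}.
\end{equation}
Then, for every $U\in\ball(\rho)$, the update \eqref{eq:fgd} with step size \eqref{eq:step} satisfies $U^+\in\ball(\rho)$ and
\begin{equation}\label{eq:linear}
\dist(U^+,\Uor)^2\le\Big(1-\frac{m\sigma_r}{64\,\Lo}\Big)\dist(U,\Uor)^2+\frac{M}{28\,\Lo}\,\|\Xo-\Xor\|_F^2 .
\end{equation}
\end{theorem}

For $\rho=\sigma_r/(100\kappa\sigma_1)$, the first condition in \eqref{eq:hyp} is automatic and the other two are exactly $(A2)$ and $(A3)$. This special case is \cite[Theorem 4.2]{BKS}. When $r=\rank(\Xo)$, the last term of \eqref{eq:linear} vanishes, and we obtain the exact recovery statement \cite[Corollary 4.3]{BKS}.

\subsection{$1/k$ rate for smooth $f$}

Now let $r=\rank(\Xo)$. Put $\delta_k:=f(X^k)-f(\Xo)$ and $d_0:=\dist(U^0,\Uor)$, and assume $\delta_0>0$. Theorem 4.1 of \cite{BKS} asserts that, for convex $M$-smooth $f$, condition $(A1)$ implies
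\begin{equation}\label{eq:sublinear}
\delta_k\le\Big(\frac1{\delta_0}+\frac{\eta\,k}{5\,d_0^2}\Big)^{-1}
\end{equation}
for every $k$. This assertion is false.

\begin{proposition}[Stalling near the optimum]\label{prop:example}
Let $n=2$, $r=1$ and $0<\varepsilon\le\frac1{100}$. There is a quadratic $f$ that is $3$-smooth and $\frac{\varepsilon^2}{6}$-strongly convex on symmetric matrices, whose optimum has rank one with $\sigma_1=1+\varepsilon^2$, and there is a starting point with $d_0=\varepsilon$, such that $U^k=U^0$ and $\delta_k=\varepsilon^4/2$ for all $k$.
\end{proposition}

Here $(A1)$ holds, yet \eqref{eq:sublinear} fails for large $k$. Moreover $\varepsilon=\sqrt{18/\kappa}$, so the bound on $\rho$ in Theorem~\ref{thm:linear} cannot be relaxed to $5/\sqrt\kappa$. The example stalls at the error $Md_0^4/6$. Above a constant multiple of this level, the claimed rate is correct.

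\begin{theorem}[Corrected rate for smooth $f$]\label{thm:sublinear}
Let $f$ be convex and $M$-smooth, $r=\rank(\Xo)$, $U^0\in\ball(\frac1{50})$ and $k\ge1$. If $\delta_j>64Md_0^4$ for all $0\le j<k$, then \eqref{eq:sublinear} holds.
\end{theorem}

\section{Convergence proofs}\label{sec:proofs}

Fix the current point $U$, and let $V=\Uor R$ attain the minimum in $\dist(U,\Uor)$. Write
\[
X=UU^\top,\qquad G=\nabla f(X),\qquad H=GU,\qquad \Delta=U-V,\qquad d=\|\Delta\|_F .
\]
Since $U^+=U-\eta H$,
\begin{equation}\label{eq:expand}
\dist(U^+,\Uor)^2\le\|\Delta-\eta H\|_F^2=d^2-2\eta\ip H\Delta+\eta^2\|H\|_F^2 .
\end{equation}
We therefore need a lower bound on $\ip H\Delta$. Expanding $\Xor=(U-\Delta)(U-\Delta)^\top$ gives $U\Delta^\top+\Delta U^\top=X-\Xor+\Delta\Delta^\top$, and so, as in \cite{BKS},
\begin{equation}\label{eq:identity}
2\ip H\Delta=\ip G{X-\Xor}+\ip G{\Delta\Delta^\top}.
\end{equation}

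\subsection{Ingredients of the analysis}\label{sec:rudiments}

The first lemma is the usual decrease of $f$ along a gradient step, with room left for a positive semi-definite perturbation.

\begin{lemma}[Perturbed descent lemma]\label{lem:descent}
Let $f$ be $M$-smooth and $\eta L(X)\le\frac1{10}$. Then, for every $P\succeq0$,
\[
f(\Xo)\le f(X^++P)\le f(X)-\tfrac32\eta\|H\|_F^2+\ip GP+M\|P\|_F^2 .
\]
\end{lemma}

\begin{proof}
The first inequality holds because $X^++P\succeq0$. For the second, note that $X^+-X=-\eta(HU^\top+U^+H^\top)$ and $\|U^+\|_2\le(1+\eta\|G\|_2)\|U\|_2\le1.1\|U\|_2$. Hence
\[
\ip G{X^+-X}=-2\eta\|H\|_F^2+\eta^2\ip{GH}{H},\qquad
\|X^+-X\|_F^2\le5\eta^2\|X\|_2\|H\|_F^2 .
\]
By \eqref{eq:smooth} and $\frac12\|A+B\|_F^2\le\|A\|_F^2+\|B\|_F^2$,
\begin{align*}
f(X^++P)&\le f(X)+\ip G{X^+-X}+M\|X^+-X\|_F^2+\ip GP+M\|P\|_F^2\\
&\le f(X)-\eta\big(2-\eta\|G\|_2-5\eta M\|X\|_2\big)\|H\|_F^2+\ip GP+M\|P\|_F^2 .
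\end{align*}
The factor in parentheses is at least $2-5\eta L(X)\ge\frac32$.
\end{proof}

The second lemma collects three routine facts, which are verified in Appendix~\ref{app:support}.

\begin{lemma}[Local estimates]\label{lem:local}
Let $f$ be $M$-smooth, $U^0,U\in\ball(\frac1{50})$ and $\|E\|_F\le\frac{\sigma_r}{100}$. Then:
\begin{itemize}[leftmargin=0.9cm,itemsep=1pt]
\item[$(a)$] $X$ has rank $r$, and $\|X-\Xor\|_F^2\ge\sigma_r d^2$;
\item[$(b)$] $\frac1{18\Lo}\le\eta\le\frac1{14\Lo}$, and $\eta L(X)\le\frac1{10}$;
\item[$(c)$] $f(\Xor)\le f(\Xo)+\frac M2\|E\|_F^2$.
\end{itemize}
\end{lemma}

\subsection{Proof of linear convergence (Theorem~\ref{thm:linear})}\label{sec:prooflinear}

Since $\kappa\ge1$, the hypotheses of Lemma~\ref{lem:local} hold. By its part $(b)$, so do those of Lemma~\ref{lem:descent}.

\medskip
\noindent\textit{Step I: Adding two inequalities.}
Lemma~\ref{lem:descent} with $P=\Delta\Delta^\top$, for which $\|P\|_F\le d^2$, gives
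\[
\ip G{\Delta\Delta^\top}\ge f(\Xo)-f(X)+\tfrac32\eta\|H\|_F^2-Md^4 .
\]
Restricted strong convexity and Lemma~\ref{lem:local}$(a)$ give
\[
\ip G{X-\Xor}\ge f(X)-f(\Xor)+\tfrac12m\sigma_rd^2 .
\]
Add the two. The left sides sum to $2\ip H\Delta$ by \eqref{eq:identity}, and $f(X)$ cancels on the right. Using Lemma~\ref{lem:local}$(c)$ and $Md^2\le M\rho^2\sigma_r\le\frac16m\sigma_r$, we get
\[
2\ip H\Delta\ge\tfrac32\eta\|H\|_F^2+\tfrac13m\sigma_rd^2-\tfrac M2\|E\|_F^2 .
\]

\noindent\textit{Step II: Contraction.}
Insert this in \eqref{eq:expand}, and put $\theta:=\frac13\eta m\sigma_r$:
\begin{equation}\label{eq:onestep}
\dist(U^+,\Uor)^2\le(1-\theta)\,d^2+\tfrac{\eta M}2\|E\|_F^2 .
\end{equation}
By Lemma~\ref{lem:local}$(b)$, we have $\frac{m\sigma_r}{54\Lo}\le\theta\le1$ and $\frac{\eta M}2\le\frac M{28\Lo}$. This proves \eqref{eq:linear}.

\medskip
\noindent\textit{Step III: $U^+$ stays in the ball.}
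By \eqref{eq:hyp}, $\frac{\eta M}2\|E\|_F^2\le\frac18\eta m\rho^2\sigma_r^2\le\theta\rho^2\sigma_r$. So the right side of \eqref{eq:onestep} is at most $(1-\theta)\rho^2\sigma_r+\theta\rho^2\sigma_r=\rho^2\sigma_r$. \qed

\subsection{Proof of the sublinear rate (Theorem~\ref{thm:sublinear})}

Here $E=0$. Consider an iterate $U$ with $d\le d_0$ and $\delta:=f(X)-f(\Xo)>64Md_0^4$, and let $\delta^+:=f(X^+)-f(\Xo)$. By Lemma~\ref{lem:local}$(b)$ we may apply Lemma~\ref{lem:descent}. The choices $P=0$ and $P=8\Delta\Delta^\top$ give
\begin{equation}\label{eq:two}
0\le\delta^+\le\delta-\tfrac32\eta\|H\|_F^2,\qquad 0\le\delta+8\ip G{\Delta\Delta^\top}+64Md^4 .
\end{equation}
Hence $\eta\|H\|_F^2\le\frac23\delta$ and $\ip G{\Delta\Delta^\top}\ge-\frac14\delta$. Convexity gives $\ip G{X-\Xo}\ge\delta$, so \eqref{eq:identity} yields $2\ip H\Delta\ge\frac34\delta$.

This has two consequences. First, by \eqref{eq:expand},
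\[
\dist(U^+,\Uor)^2\le d^2-\tfrac34\eta\delta+\tfrac23\eta\delta\le d_0^2 ,
\]
so by induction the argument applies to each of $U^0,\dots,U^{k-1}$. Second, $\|H\|_F\ge3\delta/(8d_0)$ by Cauchy--Schwarz. With $c:=\eta/(5d_0^2)$, the first part of \eqref{eq:two} then gives
\[
\delta^+\le\delta-\frac{27\,\eta\,\delta^2}{128\,d_0^2}\le\delta(1-c\delta)\le\Big(\frac1\delta+c\Big)^{-1}.
\]
Applying this $k$ times proves \eqref{eq:sublinear}. \qed

\section{Related work}\label{sec:related}

\noindent\textbf{The original analysis.}
The step size \eqref{eq:step}, the form of Theorem~\ref{thm:linear}, the opening relations \eqref{eq:expand}--\eqref{eq:identity} and the recursion for $1/\delta_k$ come from \cite{BKS}. So do the facts in Lemma~\ref{lem:local}, up to constants. Its part $(a)$ is an easy local form of Lemma 5.4 of Tu et al.\ \cite{Tu}, which \cite{BKS} quotes. The idea of comparing $f(\Xo)$ with the value at a feasible point also appears in \cite[Lemma 6.2]{BKS}. The point used there is a rank-$r$ gradient step, which leaves $\ip G{\Delta\Delta^\top}$ to be bounded separately in \cite[Lemma 6.3]{BKS}.\footnote{The proof of that lemma uses $\|\Pi_\Delta G\|_2\le\|\Pi_UG\|_2+\|\Pi_VG\|_2$, where $\Pi_A$ projects onto the column space of $A$. This does not follow from the inclusion of column spaces invoked there. For $U=(1,\varepsilon)^\top$, $V=(1,0)^\top$ and $G=\mathrm{diag}(0,1)$, the left side is $1$ and the right side is at most $\varepsilon$. Our proof has no such step.} What is new here is adding $\Delta\Delta^\top$ to the comparison point. Table~\ref{tab:compare} lists what this removes.

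\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Ingredient & In \cite{BKS} & Here\\
\midrule
The term $\ip G{\Delta\Delta^\top}$ & three projections and a case distinction & cancels\\
Auxiliary step size and iterate & needed & none\\
Optimality condition & complementarity, $\nabla f(\Xo)\Xo=0$ & only $\ip{\nabla f(\Xo)}E\ge0$\\
Condition number of the iterate & tracked & not used\\
Lower bound on $\|X-\Xor\|_F$ & quoted from \cite{Tu} & proved by one identity\\
\bottomrule
\end{tabular}
\caption{The two proofs of the linear convergence theorem.}\label{tab:compare}
\end{table}

\noindent\textbf{Other local analyses.}
Proving contraction through a lower bound on $\ip H\Delta$ is the standard scheme in phase retrieval and matrix sensing \cite{CLS,ZL,Tu}. For general objectives, Park et al.\ extend \cite{BKS} to norm constraints \cite{ProjFGD}, keeping the auxiliary step size and a radius of the same order as $(A2)$. Park et al.\ \cite{BFGD} and Wang, Zhang and Gu \cite{WZG} prove linear rates for rectangular factorizations with a balancing regularizer. A radius of order $\sqrt{\sigma_r/\kappa}$ already appears in \cite{WZG}, for a rank-$r$ target that minimizes the expected loss. The paper \cite{BFGD} also states a sublinear guarantee for rectangular problems, modeled on that of \cite{BKS}; we do not examine it here.

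More recently, Cui and Xu \cite{CX} obtain contraction from the Hessian of a locally strongly convex surrogate. They assume a twice differentiable loss whose gradient, or expected gradient, vanishes at a rank-$r$ target. Ding, Lu and Yang \cite{DLY} prove local linear convergence for augmented Lagrangian subproblems under strict complementarity. Theorem~\ref{thm:linear} needs none of these assumptions. Its proof also uses no co-coercivity inequality, and no comparison of $\ip G{\Delta\Delta^\top}$ with a norm of the gradient.

\medskip
\noindent\textbf{Origins of the tools.}
Adding a smoothness inequality to a strong convexity inequality is the classical argument for projected gradient descent \cite{Nesterov}. Probing a factored point with matrices of higher rank is familiar from the optimality certificates of Burer and Monteiro \cite{BM} and Journ\'ee et al.\ \cite{JBAS}. Small quadratic problems with spurious stationary points are known from the work of Zhang et al.\ \cite{ZJSL,ZSL}, who relate them to restricted isometry constants and to the distance from the optimum. Proposition~\ref{prop:example} is an example of that kind. We have not seen its consequence for \cite[Theorem 4.1]{BKS} recorded.

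\section{Conclusion}

Local linear convergence of \algo follows from the classical convex argument once the comparison point is taken to be $X^++\Delta\Delta^\top$. The non-convexity then costs only the quartic term $M\dist(U,\Uor)^4$. Restricted strong convexity absorbs this term within a radius of order $\sqrt{\sigma_r/\kappa}$. Without it, the term sets the accuracy down to which the $1/k$ rate is guaranteed. One example shows that both scales are correct up to constants.

\appendix

\section{Supporting estimates: proof of Lemma~\ref{lem:local}}\label{app:support}

$(a)$ Since $d\le\sqrt{\sigma_r}/50$, the matrix $U=V+\Delta$ has rank $r$, and the singular values of the midpoint $W:=V+\frac12\Delta$ lie between $0.99\sqrt{\sigma_r}$ and $1.01\sqrt{\sigma_1}$. By the choice of $V$, the function $t\mapsto\ip U{Ve^{tS}}$ is maximal at $t=0$ for every skew-symmetric $S$. So $\ip{V^\top U}S=0$ for all such $S$, that is, $V^\top U$ is symmetric. Hence $W^\top\Delta=\frac12(U^\top U-V^\top V)$ is symmetric too. From $X-\Xor=W\Delta^\top+\Delta W^\top$ we get
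\[
\|X-\Xor\|_F^2=2\|W\Delta^\top\|_F^2+2\trace\big((W^\top\Delta)^2\big)\ge2\,\sigma_r(W)^2d^2\ge\sigma_rd^2 .
\]

\noindent $(b)$ The same expression for $X-\Xor$ gives
\[
\|X-\Xo\|_F\le2\|W\|_2\,d+\|E\|_F\le\big(\tfrac{2.02}{50}+\tfrac1{100}\big)\sigma_1\le\tfrac1{16}\sigma_1 .
\]
By smoothness, $|L(X)-\Lo|\le2M\|X-\Xo\|_F\le\frac18\Lo$, and the same holds for $X^0$. Thus $1/\eta=16L(X^0)$ lies between $14\Lo$ and $18\Lo$, and $\eta L(X)\le\frac98\cdot\frac1{14}<\frac1{10}$.

\medskip
\noindent $(c)$ The matrix $\Xo+tE$ is feasible for all $t\ge0$, so $\ip{\nabla f(\Xo)}E\ge0$. Now apply \eqref{eq:smooth} at $\Xo$ with $Y=\Xo-E=\Xor$. \qed

\section{The counterexample: proof of Proposition~\ref{prop:example}}\label{app:example}

Take $\Uor=(1,\varepsilon)^\top$, $\Xo=\Uor(\Uor)^\top$ and $U^0=(1,0)^\top$, so that $d_0=\varepsilon$. Let
\[
f(X)=\frac12\sum_{i=1}^3\ip{A_i}{X-\Xo}^2,\qquad
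A_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
A_2=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad
A_3=\begin{bmatrix}0&-\varepsilon/2\\-\varepsilon/2&1\end{bmatrix}.
\]
The $A_i$ form a basis of the symmetric $2\times2$ matrices. On that space, the Hessian of $f$ therefore has the same eigenvalues as their Gram matrix
\[
\begin{bmatrix}1&0&0\\0&1&1\\0&1&1+\varepsilon^2/2\end{bmatrix}.
\]
The lower block has trace at most $3$ and determinant $\varepsilon^2/2$, so all eigenvalues lie in $[\varepsilon^2/6,\,3]$. In particular, $\Xo$ is the unique optimum.

At $X^0=A_1$ the three residuals $\ip{A_i}{X^0-\Xo}$ are $0$, $-\varepsilon^2$ and $0$. Hence $f(X^0)=\varepsilon^4/2$ and $\nabla f(X^0)U^0=-\varepsilon^2A_2U^0=0$, so the iteration never moves. \qed

\begin{remark}
The step of \cite{BKS} that fails is Lemma C.2, which claims $\ip G{\Delta\Delta^\top}\ge-c\,|\ip G{X-\Xo}|$ with $c\approx0.01$. At $U=U^0$ these two inner products equal $-\varepsilon^4$ and $\varepsilon^4$. The initialization of \cite[Theorem 5.2]{BKS} does not avoid the example: it returns $\mathrm{diag}(1,\varepsilon^2)$, whose best rank-one approximation is our $X^0$.
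\end{remark}

\end{document}
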